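\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\proj}[1]{| #1 \rangle\langle #1 |}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\Gain}{\mathit{Gain}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf On characterizing approximate quantum correlated equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Zhang characterized the quantum correlated equilibria (QCE) of a strategic game by one matrix inequality per strategy, and asked for an extension to approximate equilibria. We give an extension that has a quadratic gap and does not depend on the size of the game. For payoffs in $[0,1]$, a closed-form recursion makes $O(\log\log(1/\eps))$ sweeps over their matrices. It either certifies that the state is an $\eps$-QCE or produces a POVM that gains more than $\eps^2/128$. The exact characterization is the special case of zero error. One sweep is enough if each step may solve a minimization problem involving two matrices. Finally, we show that the exponent $2$ is optimal in two senses. For small inverse-polynomial $\eps$, a one-sweep test with a better exponent needs $\Omega(m^3)$ bits of memory for a player with $m$ strategies, whereas $O(m^2\log m)$ bits suffice for exponent $2$. For $\eps$ given in binary, achieving a better exponent is $\mathsf P$-hard.
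\end{abstract}

\section{Introduction}
In a correlated equilibrium~\cite{Aum74}, a referee privately recommends a strategy to each player, and nobody profits by disobeying. Zhang's model of quantum strategic games~\cite{Zha10} replaces the recommendations by the parts of a shared quantum state $\rho$, which the players are asked to measure in the computational basis. The state is a quantum correlated equilibrium (QCE) if no player profits by first applying a local quantum operation. It is an $\eps$-QCE if no player profits by more than $\eps$. The approximate notion is the one that survives noise, and the one that learning dynamics reach~\cite{Sar26}.

Wei and Zhang~\cite{WZ11} characterized the exact equilibria. Fix a player with $m$ strategies. Let $a_{ij}\in[0,1]$ be her payoff when she plays $i$ and the others jointly play $j$. Let $\rho_j=(I\otimes\bra j)\rho(I\otimes\ket j)$, and put
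\begin{equation}\label{eq: data}
\sigma=\sum_j\rho_j,\qquad W_i=\sum_j a_{ij}\rho_j,\qquad \Gamma=\sum_i\proj iW_i,\qquad B_i=W_i-\Gamma .
\end{equation}
Their main theorem says that $\rho$ is a QCE if and only if $B_i\preceq0$ for every player and every $i$. They also bounded the player's largest possible profit, denoted $\Gain$, by $m\max_i\lambda_{\max}(B_i)$ and by the sum of all positive eigenvalues of the $B_i$. Two of their open problems ask for better bounds and for a characterization of $\eps$-QCE.

The condition $B_i\preceq 0$ is an instance of the optimality condition for measurements due to Holevo~\cite{Hol73} and to Yuen, Kennedy and Lax~\cite{YKL75}, and robust versions have been studied in that language. For state discrimination, Tyson~\cite{Tys09} proved $\Gain\ge\max_i(\tr(\mathrm{Re}\,B_i)_+)^2$, together with an upper bound that involves an effective dimension. Coutts, Girard and Watrous~\cite{CGW21} extended the upper bound to convex optimization over channels, again with a dimension factor. Nakahira, Usuda and Kato~\cite{NUK16} obtained upper bounds by taking positive parts recursively. The dimension-free estimates in~\cite{BK02,Tys10} concern the optimal error probability rather than the suboptimality of a given measurement. One can also compute $\Gain$ by solving a semidefinite program~\cite{WZ11,Sar26}, or by running the iteration of~\cite{JRF02}, whose convergence was recently proved in~\cite{RLGJ26}. What we look for is an explicit condition, about as cheap as the exact one, whose accuracy does not degrade as the game grows.

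The eigenvalues of the $B_i$ cannot provide such a condition. Take $\rho=\frac1m\sum_j\proj{jj}$ and two $m\times m$ games with $0/1$ payoffs. In the first game $a_{ij}=1$ exactly when $j=i-1$, and in the second exactly when $j=1<i$. Then $B_1=0$, and for $i\geq 2$ the matrix $B_i$ is $\frac1m\proj{i-1}$ in the first game and $\frac1m\proj1$ in the second. The spectra agree, but the gains are $1-1/m$ and $1/m$.

In this paper we combine the matrices by the following recursion. Let $S=(\Gamma^\dag\Gamma)^{1/2}$ and $C_i=W_i-S$, so that $C_i=B_i$ whenever $\Gamma\succeq0$. A \emph{sweep} maps a nonzero $Y\succeq0$ to $Y'=D_1+\cdots+D_m$, where
\begin{equation}\label{eq: sweep}
\tau=S+\frac{Y}{\tr Y},\qquad
D_i=\tau^{1/4}\Big(\tau^{-1/4}\big(C_i-D_1-\cdots-D_{i-1}\big)\tau^{-1/4}\Big)_+\tau^{1/4}.
\end{equation}
Start from $Y_0=\sigma$. Set $Y_k=Y_{k-1}'$ if $Y_{k-1}\neq0$ and the sweep lowers the trace, and set $Y_k=Y_{k-1}$ otherwise. Define
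\[
R_k=\tr S-\tr\Gamma+\tr Y_k .
\]

\begin{Thm}\label{thm: main}
For every game with payoffs in $[0,1]$, every state $\rho$, every player and every $k\ge1$,
\[
\frac1{64}\,R_k^{\alpha_k}\ \le\ \Gain\ \le\ R_k,\qquad\text{where }\ \alpha_k=2+\frac{2}{3^k-1}.
\]
Moreover, an explicit POVM gains at least $R_k^{\alpha_k}/64$.
\end{Thm}

\begin{Cor}\label{cor: eps}
Suppose the payoffs are in $[0,1]$. Let $0<\eps\le1/2$ and $k=\lceil\log_3(1+2\log_2(1/\eps))\rceil$. If $R_k\le\eps$ for all players, then $\rho$ is an $\eps$-QCE. Conversely, if $\rho$ is an $(\eps^2/128)$-QCE, then $R_k\le\eps$ for all players.
\end{Cor}

A sweep takes $m+1$ spectral decompositions, about as many as the exact test. We will see that $R_k=0$ if and only if all $B_i\preceq0$, so Theorem~\ref{thm: main} contains the theorem of Wei and Zhang. The proof works with any POVM in place of the computational basis. It therefore also gives a two-sided, dimension-free form of the Holevo--Yuen--Kennedy--Lax condition.

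A single sweep reaches the exponent $2$ if we give up the closed form of the step.

\begin{Thm}\label{thm: one}
Suppose the payoffs are in $[0,1]$. Add $I/m$ to every $W_i$, which changes no gain, and form $\Gamma$ and $S$ from the new matrices. Let $\Lambda_0=S$,
\begin{equation}\label{eq: step}
\Lambda_i=\arg\min\big\{\tr\Lambda+\tr(\Lambda_{i-1}^2\Lambda^{-1})\ :\ \Lambda\succeq W_i\big\}\qquad(i=1,\dots,m),
\end{equation}
and $R_*=\tr\Lambda_m-\tr\Gamma$. Then $R_*^2/6\le\Gain\le R_*$.
\end{Thm}

Our last result shows that two natural kinds of test cannot avoid the quadratic gap. A \emph{one-sweep test} knows $\Gamma$ and $\sigma$, and reads $B_1,\dots,B_m$ once, in this order. Its computation is unrestricted. Its \emph{memory} is the number of bits it carries from one matrix to the next.

\begin{Thm}\label{thm: limits}
Consider games with payoffs in $[0,1]$ and a player with $m\geq 2$ strategies.
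\begin{enumerate}
\item[(a)] For $0<\eps\le1$, a deterministic one-sweep test with memory $O(m^2\log(m/\eps))$ distinguishes $\Gain\ge\eps$ from $\Gain\le\eps^2/6$.
\item[(b)] Let $m$ be a multiple of $7$ and $0<\eps<m^{-9}$. Every randomized one-sweep test that distinguishes $\Gain\ge\eps$ from $\Gain\le m^9\eps^2$ with error at most $1/3$ has memory $\Omega(m^3)$.
\item[(c)] Fix $0<\eta<1$. If the game, the state and $\eps$ are given by rational numbers in binary, then distinguishing $\Gain\ge\eps$ from $\Gain\le\eps^{2-\eta}$ is $\mathsf P$-hard under $\mathsf{NC}$ reductions.
\end{enumerate}
\end{Thm}

Note that $m^9\eps^2\le\eps^{2-\eta}$ once $\eps\le m^{-9/\eta}$, so (b) applies to every exponent below $2$. By (c), unless $\mathsf P=\mathsf{NC}$, no quantity $R$ computable in $\mathsf{NC}$ satisfies $cR^\alpha\le\Gain\le R$ with constants $c>0$ and $1\le\alpha<2$.

Section~\ref{sec: pre} fixes the notation. Section~\ref{sec: condition} proves the upper bound in Theorem~\ref{thm: main}. Section~\ref{sec: explicit} constructs the profitable measurements, which completes the proofs of Theorems~\ref{thm: main} and~\ref{thm: one}. Theorem~\ref{thm: limits} is proved in Section~\ref{sec: limits}, and Section~\ref{sec: open} collects some remaining questions.

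\section{Definitions and notation}\label{sec: pre}
For a Hermitian matrix $A$, the positive part $A_+$ is obtained by replacing the negative eigenvalues by $0$. Thus $A_+\succeq0$, $A_+\succeq A$ and $A_+A=A_+^2$. Negative powers of a positive semidefinite matrix are taken on its support. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. We use that the square root preserves the order $\succeq$, and that the inverse reverses it on positive definite matrices.

\subsection{Quantum strategic games}
Each player $t$ has a space $H_t$ with one basis vector per strategy, and a utility function $u_t$. Her payoff on a state $\rho$ of $\otimes_tH_t$ is $u_t(\rho)=\sum_s\bra s\rho\ket su_t(s)$, where $s$ ranges over joint strategies.

\begin{Def}[\cite{Zha10}]
A state $\rho$ is an \emph{$\eps$-QCE} if $u_t((\Phi\otimes\mathrm{id})(\rho))\le u_t(\rho)+\eps$ for every player $t$ and every quantum channel $\Phi$ on $H_t$. A \emph{QCE} is a $0$-QCE.
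\end{Def}

Fix a player. A channel followed by the computational basis measurement is a POVM $\{E_i\}_{i\in[m]}$, and every such POVM arises in this way. With the matrices in Eq.~\eqref{eq: data}, its payoff is $\sum_i\tr(E_iW_i)$. Since $0\le a_{ij}\le1$, we have $0\preceq W_i\preceq\sigma$.

\subsection{The decision problem of one player}\label{sec: general}
The proofs of Theorems~\ref{thm: main} and~\ref{thm: one} use only the following data on a space $\mbC^d$: a density matrix $\sigma$, matrices $0\preceq W_i\preceq\sigma$ for $i\in[m]$, and a prescribed POVM $M=\{M_i\}_{i\in[m]}$. For a family $X=\{X_i\}$ of positive semidefinite matrices, let $\val(X)=\sum_i\tr(X_iW_i)$. Put
\[
u=\val(M),\qquad S=\Big(\sum_iW_iM_iW_i\Big)^{1/2},\qquad\delta=\tr S-u,\qquad C_i=W_i-S .
\]
The gain of a POVM $E$ is $\val(E)-u$, and $\Gain$ is its maximum over $E$. Note that $u+\Gain\le\tr\sigma=1$. Sweeps are defined by Eq.~\eqref{eq: sweep}, and $R_k=\delta+\tr Y_k$.

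In a game we have $d=m$ and $M_i=\proj i$. Then $u=\tr\Gamma$ and $S^2=\Gamma^\dag\Gamma$, in agreement with the introduction, and the gain of $E$ is $\sum_i\tr(E_iB_i)$. The state is an $\eps$-QCE exactly when $\Gain\le\eps$ for every player.

\section{Characterization of approximate equilibria}\label{sec: condition}
We first recall how to turn a family of positive semidefinite matrices into a measurement. The construction is a weighted square-root measurement~\cite{Bel75,JRF02}, and the estimate is due to Tyson~\cite{Tys10}. It needs only $W_i\succeq0$.

\begin{Lem}\label{lem: srm}
Given $X_i\succeq0$, let $\Omega=(\sum_iW_iX_iW_i)^{1/2}$. Let $E[X]$ be the POVM with elements $\Omega^{-1}W_iX_iW_i\Omega^{-1}$, where the projector onto $\ker\Omega$ is added to the first element. Then
\[
\val(E[X])\val(X)\ge(\tr\Omega)^2,\qquad\text{and hence}\qquad\val(E[X])\ge2\tr\Omega-\val(X).
\]
\end{Lem}
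\begin{proof}
Apply the Cauchy--Schwarz inequality to
\[
\tr\Omega=\sum_i\tr\big(X_i^{1/2}W_i^{1/2}\cdot W_i^{1/2}\Omega^{-1}W_iX_i^{1/2}\big).
\]
The squared Frobenius norms of the first factors sum to $\val(X)$, and those of the second factors sum to at most $\val(E[X])$. The second claim follows from the AM--GM inequality.
\end{proof}

Stack the matrices $M_i^{1/2}$ into an isometry $U$, and the matrices $M_i^{1/2}W_i$ into a matrix $K$. Then $u=\tr(U^\dag K)\le\|K\|_1=\tr S$. Lemma~\ref{lem: srm} with $X=M$ gives $\Gain\ge2\delta$. Since $u+\Gain\le 1$, we obtain
\begin{equation}\label{eq: delta}
0\le\delta\le1/2,\qquad\tr S=u+\delta\le1 .
\end{equation}

Call $Y$ a \emph{cover} if $Y\succeq0$ and $Y\succeq C_i$ for all $i$. For example, $\sigma$ is a cover. If $Y$ is a cover, then $W_i\preceq S+Y$ for all $i$, so every POVM has value at most $\tr(S+Y)$. That is,
\begin{equation}\label{eq: weak}
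\Gain\le\delta+\tr Y .
\end{equation}

Consider a sweep that starts from a cover $Y$ with $r=\tr Y\in(0,1]$. Its weight $\tau=S+Y/r$ satisfies
\begin{equation}\label{eq: tau}
\tr\tau\le2,\qquad S\preceq\tau,\qquad W_i\preceq\tau,\qquad-\tau\preceq C_i\preceq r\tau .
\end{equation}
In particular $S$, $W_i$ and $C_i$ live on the support of $\tau$. When analyzing the sweep we restrict to this support, so that $\tau$ is invertible. We use the notation
\[
r'=\tr Y',\qquad y=\|\tau^{-1/4}Y'\tau^{-1/4}\|_2,\qquad F_i=\tau^{-1/2}D_i\tau^{-1/2}.
\]

\begin{Lem}\label{lem: sweep}
The output $Y'$ is a cover, every $F_i\succeq0$, and
\[
\sum_i\tr(F_iC_i)\ge y^2/2,\qquad r'^2\le2y^2 .
\]
\end{Lem}
\begin{proof}
Write $\hat A=\tau^{-1/4}A\tau^{-1/4}$, so that $\hat D_i=(\hat C_i-\sum_{l<i}\hat D_l)_+$. The properties of the positive part give $D_i\succeq0$ and $C_i\preceq\sum_{l\le i}D_l\preceq Y'$. They also give $\tr(\hat D_i\hat C_i)=\sum_{l\le i}\tr(\hat D_i\hat D_l)$. Therefore
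\[
\sum_i\tr(F_iC_i)=\sum_i\sum_{l\le i}\tr(\hat D_i\hat D_l)=\frac12\Big(y^2+\sum_i\|\hat D_i\|_2^2\Big)\ge\frac{y^2}2 .
\]
Finally, $r'=\tr(\hat{Y'}\tau^{1/2})\le y\sqrt{\tr\tau}\le\sqrt2\,y$.
\end{proof}

By induction every $Y_k$ is a cover of trace at most $1$. Eq.~\eqref{eq: weak} now gives $\Gain\le R_k$, which is the upper bound in Theorem~\ref{thm: main}. The next lemma identifies the case of zero error with the condition of~\cite{WZ11}.

\begin{Lem}
In a game, for any $k\ge 1$, we have $R_k=0$ if and only if $B_i\preceq0$ for all $i$.
\end{Lem}
\begin{proof}
If $R_k=0$, then $\delta=0$ and $Y_k=0$. The first equality says $\tr\Gamma=\|\Gamma\|_1$, which forces $\Gamma\succeq0$ and $\Gamma=S$. The second then gives $B_i=C_i\preceq0$. Conversely, if all $B_i\preceq0$, then $\Gamma\succeq W_1\succeq0$. So $S=\Gamma$, $\delta=0$ and $C_i\preceq0$, and the first sweep returns $0$.
\end{proof}

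\paragraph{The role of the weight.}
With $\tau$ replaced by $I$, a sweep is the recursion of~\cite{NUK16} started at $S$. That recursion has no dimension-free converse in the setting of Section~\ref{sec: general}. To see this, take the basis $\ket0,\dots,\ket n$, let $\sigma=\diag(\frac12,\frac1{2n}I_n)$, and let $b=n^{-3/4}/4$. Let $M_1=I$ and $W_1=\sigma/2$, so that $S=\sigma/2$ and $\delta=0$. Let the remaining $C_i$ be the $2n$ matrices $\pm b(\ket0\bra l+\ket l\bra0)$ with $l\in[n]$.

The matrix $n^{-1/4}\sigma/2$ is a cover, so $\Gain\le n^{-1/4}/2$. Another cover is $Z=b\diag(n^{1/4},n^{-1/4}I_n)$. For the unweighted output $Y'$, the proof of Lemma~\ref{lem: sweep} gives $\frac12\|Y'\|_2^2\le\sum_i\tr(D_iC_i)\le\tr(Y'Z)$. Hence $Y'_{00}\le2\|Z\|_2\le3bn^{1/4}$. As $Y'$ is a cover, $Y'_{00}Y'_{ll}\ge b^2$ for all $l\in[n]$. Thus $\tr Y'\ge1/12$, although the gain tends to $0$.

\section{A constructive proof of the characterization}\label{sec: explicit}
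A sweep is a sequence of projections in the style of Hildreth and Bregman~\cite{Hil57,Bre67}, taken in the weighted norm familiar from the collision entropy~\cite{Ren05}. The $F_i$ are the multipliers of these projections. We obtain a profitable deviation by adding a multiple of $F_i$ to $M_i$ and applying Lemma~\ref{lem: srm}.

\subsection{Gain by an explicit POVM}
We need one matrix inequality, in which $c$ and $z$ need not commute.

\begin{Lem}\label{lem: matrix}
Let $c$ be Hermitian, $z\succeq0$ and $\theta>0$. Put $f=(1+\theta)z\,(I+\theta(I+z))^{-1}$ and $\mu=(1+\theta)^2/(4\theta)$. Then
\[
(c-z)+(c-z)(I+z)^{-1}(c-z)\ \succeq\ c-\theta c^2-f,\qquad f^2\preceq\mu\,z^2(I+z)^{-1}.
\]
\end{Lem}
\begin{proof}
Let $g=z(I+z)^{-1}$ and $b=(I+z)^{-1}+\theta I\succ0$. These commute and satisfy $b+g=(1+\theta)I$, so $g+gb^{-1}g=(1+\theta)gb^{-1}=f$. Expanding and completing the square gives
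\begin{align*}
(c-z)+(c-z)(I+z)^{-1}(c-z)+\theta c^2&=c-g+cbc-cg-gc\\
&=c-f+(c-gb^{-1})\,b\,(c-b^{-1}g)\ \succeq\ c-f .
\end{align*}
The second claim follows by applying $(1+\theta(1+x))^2\ge4\theta(1+x)$ to each eigenvalue $x$ of $z$.
\end{proof}

\begin{Lem}\label{lem: gain}
Consider a sweep from a cover of trace $r\in(0,1]$ to a cover of trace $r'$. Let
\[
\theta=\tfrac1{12}\min\{1,r'/r\},\qquad t=\tfrac94\theta,\qquad X_i=M_i+tF_i .
\]
Then the POVM $E[X]$ gains at least $2\delta+\frac1{64}\,r'^2\min\{1,r'/r\}$.
\end{Lem}
\begin{proof}
If $r'=0$, then $X=M$ and the claim is Lemma~\ref{lem: srm}. So assume $r'>0$. We have $\Omega^2=S^2+t\sum_iW_iF_iW_i$. Hence $\Omega\succeq S$, and $\Omega$ lives on the support of $\tau$. On this support let $\Lambda=\Omega+\nu I$ with $\nu>0$, and define
\[
Q=\tr\Lambda+\tr(\Omega^2\Lambda^{-1})-\val(X)-u .
\]
As $\nu\to0$, $Q$ tends to $2\tr\Omega-\val(X)-u$, which is at most the gain of $E[X]$ by Lemma~\ref{lem: srm}. It therefore suffices to prove the stated bound for $Q$.

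Put $Z=\Lambda-S\succeq0$. Since $\tr\Lambda+\tr(S^2\Lambda^{-1})=2\tr S+\tr(Z\Lambda^{-1}Z)$, we have
\begin{equation}\label{eq: Q}
Q=2\delta+\tr(Z\Lambda^{-1}Z)+t\sum_i\tr\big(F_i(W_i\Lambda^{-1}W_i-W_i)\big).
\end{equation}
Let $z=\tau^{-1/2}Z\tau^{-1/2}$ and $c_i=\tau^{-1/2}C_i\tau^{-1/2}$, and take $f$ and $\mu$ from Lemma~\ref{lem: matrix}. From $\Lambda\preceq\tau+Z$ we get $\Lambda^{-1}\succeq\tau^{-1/2}(I+z)^{-1}\tau^{-1/2}$. This has two consequences. First,
\begin{equation}\label{eq: Delta}
\tr(Z\Lambda^{-1}Z)\ge\Delta,\qquad\text{where }\Delta=\tr\big(\tau z^2(I+z)^{-1}\big).
\end{equation}
Second, because $W_i-\Lambda=C_i-Z$, Lemma~\ref{lem: matrix} gives
\begin{equation}\label{eq: W}
W_i\Lambda^{-1}W_i-W_i=(C_i-Z)+(C_i-Z)\Lambda^{-1}(C_i-Z)\succeq\tau^{1/2}(c_i-\theta c_i^2-f)\tau^{1/2}.
\end{equation}

We pair each of the three terms on the right of Eq.~\eqref{eq: W} with $F_i$ and sum over $i$. The first contributes $\sum_i\tr(F_iC_i)\ge y^2/2$, by Lemma~\ref{lem: sweep}.

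For the second, Eq.~\eqref{eq: tau} says $-I\preceq c_i\preceq rI$. So $(I+c_i)(rI-c_i)\succeq0$, that is, $c_i^2\preceq rI-(1-r)c_i$. Using $\sum_i\tr(F_i\tau)=r'$ and $r\le1$, we obtain
\[
\theta\sum_i\tr(F_i\tau^{1/2}c_i^2\tau^{1/2})\le\theta rr'-\theta(1-r)\sum_i\tr(F_iC_i)\le\theta rr'\le\frac{r'^2}{12}\le\frac{y^2}6 .
\]

For the third, two applications of the Cauchy--Schwarz inequality and Lemma~\ref{lem: matrix} give
\[
\sum_i\tr(F_i\tau^{1/2}f\tau^{1/2})=\tr(Y'f)\le y\sqrt{\tr(f\tau^{1/2}f\tau^{1/2})}\le y\sqrt{\tr(\tau f^2)}\le y\sqrt{\mu\Delta}.
\]

Substituting these estimates and Eq.~\eqref{eq: Delta} into Eq.~\eqref{eq: Q}, and minimizing over $\Delta\geq 0$, we get
\[
Q-2\delta\ \ge\ \Delta-ty\sqrt{\mu\Delta}+\frac{ty^2}3\ \ge\ \Big(\frac t3-\frac{\mu t^2}4\Big)y^2
=\Big(\frac34-\frac{81}{256}(1+\theta)^2\Big)\theta y^2 .
\]
The last bracket is at least $3/8$, because $\theta\le1/12$. Since $y^2\ge r'^2/2$, we conclude that $Q-2\delta\ge\frac3{16}\theta r'^2$, as claimed.
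\end{proof}

\subsection{Repeating the sweep}
The bound in Lemma~\ref{lem: gain} falls short of quadratic only by the factor $\min\{1,r'/r\}$. This factor is small only when the sweep has greatly improved the cover, and that improvement strengthens the bound for the next sweep.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
It remains to prove the lower bound. Let $r_l=\tr Y_l$, so $r_0=1$. Among the POVMs that Lemma~\ref{lem: gain} attaches to the sweeps used in computing $Y_1,\dots,Y_k$, take the best one. Write its gain as $2\delta+g$, where $g\ge0$. We claim that
\[
r_l^3\le64\,g\,r_{l-1}\qquad(1\le l\le k).
\]
This is trivial if $r_{l-1}=0$. If the $l$-th sweep lowers the trace, it is Lemma~\ref{lem: gain} with $r=r_{l-1}$ and $r'=r_l$. Otherwise $r_l=r_{l-1}\le r'$, and the lemma gives $64g\ge r'^2\ge r_l^2$.

By induction, $r_k\le(64g)^{1/3+\cdots+1/3^k}=(64g)^{1/\alpha_k}$. Since $2<\alpha_k\le3$, the derivative of $x^{\alpha_k}$ is less than $7$ on $[0,3/2]$. Together with Eq.~\eqref{eq: delta}, this gives
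\[
R_k^{\alpha_k}=(r_k+\delta)^{\alpha_k}\le r_k^{\alpha_k}+7\delta\le64(g+2\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: eps}]
The first claim is $\Gain\le R_k$. For the second, the choice of $k$ gives $\alpha_k-2\le1/\log_2(1/\eps)$, so $\eps^{\alpha_k}\ge\eps^2/2$. Thus a player with $R_k>\eps$ gains more than $\eps^2/128$.
\end{proof}

\subsection{A single sweep}\label{sec: single}
\begin{proof}[Proof of Theorem~\ref{thm: one}]
After adding $I/d$ to each $W_i$, we have $W_i\succ0$, $u\ge 1$, $\Gain\le1$ and $u+\Gain\le2$. The inequality $\tr S\ge u$ still holds, and $R_*=\tr\Lambda_m-u$.

The objective in Eq.~\eqref{eq: step} is continuous and at least $\tr\Lambda$, so the minimum is attained. In the variable $T=\Lambda^{-1}$, we are minimizing the strictly convex function $\tr T^{-1}+\tr(\Lambda_{i-1}^2T)$ over $0\prec T\preceq W_i^{-1}$. So the minimizer is unique.

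Let $N_i=\Lambda_i^2-\Lambda_{i-1}^2$. The gradient at $T=\Lambda_i^{-1}$ is $-N_i$. The direction $-\proj v$ is feasible for every vector $v$, and so is the direction $W_i^{-1}-\Lambda_i^{-1}$. Optimality therefore gives
\[
N_i\succeq0,\qquad\tr(N_iW_i^{-1})\le\tr(N_i\Lambda_i^{-1}).
\]
The first relation implies $\Lambda_m\succeq\Lambda_i\succeq W_i$ for all $i$, and hence $\Gain\le R_*$. We combine the second with an estimate known from the analysis of adaptive gradient methods~\cite{DHS11}:
\begin{equation}\label{eq: telescope}
\tr(N_i\Lambda_i^{-1})=2\tr(\Lambda_i-\Lambda_{i-1})-\big\|\Lambda_i^{-1/2}(\Lambda_i-\Lambda_{i-1})\big\|_2^2\le2\tr(\Lambda_i-\Lambda_{i-1}).
\end{equation}

Now let $X_i=M_i+W_i^{-1}N_iW_i^{-1}$. Then $\Omega=\Lambda_m$, and summing Eq.~\eqref{eq: telescope} gives
\[
\val(X)\le u+2(\tr\Lambda_m-\tr S)\le u+2R_* .
\]
By Lemma~\ref{lem: srm}, the gain $g$ of $E[X]$ satisfies
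\[
g\ge\frac{(u+R_*)^2}{u+2R_*}-u=\frac{R_*^2}{u+2R_*}.
\]
Solving for $R_*$ gives $R_*\le g+\sqrt{g(g+u)}\le(1+\sqrt2)\sqrt g$. Hence $g\ge R_*^2/6$.
\end{proof}

\section{Tightness of the quadratic gap}\label{sec: limits}
We now return to games, where $d=m$, and prove Theorem~\ref{thm: limits}.

\subsection{A test with small memory}
\begin{proof}[Proof of Theorem~\ref{thm: limits}(a)]
We run the sweep of Theorem~\ref{thm: one} with rounding. Let $\xi=\eps^2/25$ and $\zeta=\xi^2/m^3$. Start from $G_0=S^2$, which is determined by $\Gamma$. At step $i$, compute $\Lambda_i$ from Eq.~\eqref{eq: step} with $G_{i-1}$ in place of $\Lambda_{i-1}^2$. Then store a matrix $G_i$ with $\Lambda_i^2\preceq G_i\preceq\Lambda_i^2+\zeta I$. Such a matrix is obtained by rounding the entries of $\Lambda_i^2+\zeta I/2$ to a grid of mesh $\zeta/(4m)$, keeping it Hermitian. Let $R=\tr G_m^{1/2}-u$.

As in Section~\ref{sec: single}, the matrix $N_i=\Lambda_i^2-G_{i-1}$ is positive semidefinite, and
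\[
\tr(N_iW_i^{-1})\le2\tr(\Lambda_i-G_{i-1}^{1/2})\le2\tr(G_i^{1/2}-G_{i-1}^{1/2}).
\]
So again $\Gain\le R$, and $X_i=M_i+W_i^{-1}N_iW_i^{-1}$ has $\val(X)\le u+2R$. Now $G_m\preceq\Omega^2+m\zeta I$, so $\tr\Omega\ge u+R-\xi$. Lemma~\ref{lem: srm} and $u\le 2$ give
\[
\Gain\ge\frac{R^2}{2+2R}-2\xi .
\]
If $R\ge\eps$, then $\Gain\ge\eps^2/4-2\xi>\eps^2/6$. If $R<\eps$, then $\Gain<\eps$. Thus comparing $R$ with $\eps$ decides the problem.

The last display also shows $R\le3$, so $\|G_i\|\le\|G_m\|\le25$. Each entry of $G_i$ therefore takes $O(\log(m/\eps))$ bits.
\end{proof}

\subsection{A family of hard states}
Both lower bounds use the same $m\times2m$ game. The second player has strategies $(j,\pm)$ for $j\in[m]$, and a constant payoff. The first player's payoff on $(i,(j,\pm))$ is $\frac12$ if $i\ne j$, and $\frac12\pm\frac12$ if $i=j$. Given Hermitian matrices $T_j$ with $\|T_j\|\le1$ and $T_j\ket j=0$, take the state
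\[
\rho=\sum_{j,\pm}\frac{I\pm T_j}{2m^2}\otimes\proj{j,\pm}.
\]
Then $\sigma=I/m$, $\Gamma=I/(2m)$ and $B_i=T_i/(2m^2)$.

Divide the first player's strategies into \emph{inner} and \emph{outer} ones. Let $V$ be the span of the inner basis vectors, and let $\Pi$ be the projector onto $V$. Choose projectors $P_i\preceq\Pi$ for $i\in[m]$, with $P_i\ket i=\ket i$ for inner $i$. For $0<\eps\le1/(2m^2)$, put $\kappa=2m^2\eps$ and
\[
T_i=\begin{cases}-(\Pi-P_i)&\text{if $i$ is inner},\\ \kappa P_i-(\Pi-P_i)&\text{if $i$ is outer}.\end{cases}
\]

\begin{Lem}\label{lem: hard}
For this game and state the following hold.
\begin{enumerate}
\item[(i)] Suppose that $E_i\succeq0$ is supported on the range of $P_i$ for each $i$, that $\sum_iE_i=\Pi$, and that $\sum_{i\ \mathrm{outer}}\tr E_i=1$. Then $\Gain\ge\eps$.
\item[(ii)] Let $0<\gamma\le1$ and $\eps\le\gamma/(4m^2)$. Suppose that $H$ is a traceless Hermitian matrix on $V$ with $\|H\|\le1$, that $P_iHP_i=0$ for inner $i$, and that $P_iHP_i\succeq\gamma P_i$ for outer $i$. Then $\Gain\le4m^3\eps^2/\gamma^2$.
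\end{enumerate}
\end{Lem}
\begin{proof}
(i) Add $\proj i$ to $E_i$ for each outer $i$. The result is a POVM with gain $\kappa/(2m^2)=\eps$.

(ii) Let $\beta=\kappa/\gamma\le1/2$ and $J=\beta H+2\beta^2\Pi$. For $x\in V$, write $x_0=P_ix$ and $x_1=x-x_0$. Then
\[
x^\dag(J+\Pi-P_i)x\ \ge\ \beta x_0^\dag Hx_0-2\beta\|x_0\|\|x_1\|+2\beta^2\|x_0\|^2+(1-\beta)\|x_1\|^2\ \ge\ \beta x_0^\dag Hx_0 .
\]
The right side is $0$ for inner $i$, and at least $\kappa\|x_0\|^2$ for outer $i$. So $J\succeq T_i$ for all $i$, and
\[
\Gain\le\frac{\tr J}{2m^2}\le\frac{\beta^2}m=\frac{4m^3\eps^2}{\gamma^2}.\qedhere
\]
\end{proof}

\subsection{The memory lower bound}
We reduce from the index problem. Alice holds $N$ bits, Bob holds a position, and Bob must output the bit at that position after one message from Alice. Every randomized protocol with error at most $1/3$ uses a message of $\Omega(N)$ bits~\cite{KNR99}.

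\begin{proof}[Proof of Theorem~\ref{thm: limits}(b)]
Let $m=7q$. The first $q$ strategies are outer, and we identify $V$ with $\mbC^{3q}\otimes\mbC^2$. Vectors of $\mbC^{3q}$ are written as triples $(x,y,z)$ of vectors in $\mbC^q$, and $e_1,\dots,e_q$ is the standard basis of $\mbC^q$. Let $\ket+=(\ket0+\ket1)/\sqrt2$.

Alice holds $A_1,\dots,A_q\in\{0,1\}^{q\times q}$. For outer $j$, she lets $P_j$ project onto $K_j\otimes\ket+$, where
\[
K_j=\big\{\big(x,\ (x_1+\cdots+x_q)e_j,\ A_jx\big):x\in\mbC^q\big\}.
\]
Bob holds $(i,s,t)\in[q]^3$ and wants the entry $A_i(t,s)$. Let $L$ be the kernel of the linear map
\[
\varphi(x,y,z)=\big((x_{s'})_{s'\ne s},\ y_i-x_s,\ z_t-x_s\big),
\]
which has norm $\sqrt3$. For inner $l$, he lets $P_l$ project onto the span of $\ket l$ and $L\otimes\ket+$.

Suppose $A_i(t,s)=1$. Then $w=(e_s,e_i,A_ie_s)$ lies in $K_i\cap L$. Let $\ket v=w\otimes\ket+/\|w\|$. Set $E_i=\proj v$, set the other outer elements to $0$, and set
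\[
E_l=(\Pi-\proj v)\proj l(\Pi-\proj v)\qquad\text{for inner }l.
\]
Lemma~\ref{lem: hard}(i) gives $\Gain\ge\eps$.

Suppose $A_i(t,s)=0$, and let $w=(x,y,z)\in K_j$. If $j\ne i$, then $y_i=0$, so $\|x\|\le\|\varphi(w)\|$. If $j=i$, then
\[
|x_s|\le|z_t-x_s|+\sum_{s'\ne s}|x_{s'}|\le\sqrt q\,\|\varphi(w)\| .
\]
In both cases $\|x\|^2\le2q\|\varphi(w)\|^2$. Let $P_L$ be the projector onto $L$. Then
\[
\|w\|^2\le(1+q+q^2)\|x\|^2\le6q^3\|\varphi(w)\|^2\le18q^3\|(I-P_L)w\|^2 .
\]
Take $H=(I-P_L)\otimes(\ket0\bra1+\ket1\bra0)$. It has zero diagonal and annihilates $L\otimes\ket+$, so it is traceless and $P_lHP_l=0$ for inner $l$. For outer $j$, the last display gives $P_jHP_j\succeq\gamma P_j$ with $\gamma=2/m^3\le1/(18q^3)$. Lemma~\ref{lem: hard}(ii) gives $\Gain\le m^9\eps^2$.

The matrices $\Gamma$ and $\sigma$ do not depend on the inputs. Alice can run a one-sweep test on $B_1,\dots,B_q$ and send its memory to Bob, who finishes the sweep and learns $A_i(t,s)$. So the memory is $\Omega(q^3)=\Omega(m^3)$.
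\end{proof}

In the second case above, $C_1=B_1$ has the eigenvalue $\eps$, so every cover has trace at least $\eps$. Fixing $m=7$ and letting $\eps\to0$ shows that no number of sweeps brings the exponent in Theorem~\ref{thm: main} below $2$.

\subsection{Hardness for parallel computation}
We use two standard facts. First, given an integer matrix $A$ and an integer vector $b$, deciding whether $Ax=b$ has a real solution $x\ge0$ is $\mathsf P$-hard~\cite{DLR79,GHR95}. Second, a feasible integer system of linear inequalities of bit length $N$ has a solution of norm at most $2^{\mathrm{poly}(N)}$, for a fixed polynomial~\cite[Chapter 10]{Sch86}.

\begin{proof}[Proof of Theorem~\ref{thm: limits}(c)]
Let the instance have length $N$, and let $A$ have columns $A_1,\dots,A_p\in\mathbb Z^q$. Choose an integer $U=2^{\mathrm{poly}(N)}$ such that the instance, if feasible, has a solution with $\sum_jx_j\le U$. Put $w_j=UA_j-b$ for $j\le p$, and $w_{p+1}=-b$. The instance is feasible exactly when $0$ lies in the convex hull of the $w_j$.

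Let $V=\mbC\oplus\mbC^q$, with inner basis vectors $\ket0,\dots,\ket q$. The inner strategy $0$ gets the projector $\proj0$, and the other inner strategies get $\Pi-\proj0$. For each $j\in[p+1]$ there is one outer strategy, whose projector is onto $v_j=(1,w_j)$. Thus $m=p+q+2$.

Suppose $\sum_j\lambda_jw_j=0$ for a probability vector $\lambda$. Give the $j$-th outer strategy the element $c\lambda_jv_jv_j^\dag$, where $c>0$ is chosen so that the sum $F$ of these elements has trace $1$. Then $F\preceq\Pi$, and $F$ is block diagonal with respect to $\mbC\oplus\mbC^q$. Give the two blocks of $\Pi-F$ to the inner strategies $0$ and $1$, and give $0$ to the rest. Lemma~\ref{lem: hard}(i) yields $\Gain\ge\eps$.

Otherwise, by separation, there is a real vector $h$ with $h\cdot w_j\ge1$ for all $j$, and we may take $\|h\|\le2^{\mathrm{poly}(N)}$. The matrix
\[
H=\frac1{\|h\|}\begin{pmatrix}0&h^T\\ h&0\end{pmatrix}
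\]
is traceless, has norm $1$, and has zero diagonal blocks. It satisfies $v_j^\dag Hv_j/\|v_j\|^2\ge2/(\|h\|\|v_j\|^2)\ge\gamma$, for some $\gamma=2^{-\mathrm{poly}(N)}$ that depends only on $N$.

The reduction takes $\eps=2^{-\mathrm{poly}(N)}$ with $\eps^\eta\le\gamma^2/(4m^3)$. Then $\eps\le\gamma/(4m^2)$, and in the infeasible case Lemma~\ref{lem: hard}(ii) gives $\Gain\le\eps^{2-\eta}$. All entries of the game and the state are rational and computable in $\mathsf{NC}$.
\end{proof}

\section{Open problems}\label{sec: open}
\begin{enumerate}
\item Theorem~\ref{thm: main} has closed-form steps, and Theorem~\ref{thm: one} needs only one sweep. Is there a single closed-form sweep with exponent $2$ and a universal constant?

\item Theorem~\ref{thm: limits}(b) concerns one sweep. Does a similar memory bound hold for every constant number of sweeps?

\item Our sweeps are sequential. Can a quantity $R$ with $cR^2\le\Gain\le R$, for a universal $c>0$, be computed in $\mathsf{NC}$?

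\item In the more general games of~\cite{LPSV23,Sar26}, payoffs are arbitrary observables, so a deviation no longer reduces to a measurement. Does Theorem~\ref{thm: main} have an analogue there?
\end{enumerate}

\end{document}
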